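# Learning Generalized Hypergeometric Distribution (GHD) DAG Models from Unpaired Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a GHD DAG model can be learned when no two of its variables are ever observed together. For families with unbounded support, we prove that the univariate marginals generically determine the graph and the joint distribution within broad nonparametric classes of links. We then determine the statistical cost for bounded log-linear links with separated coefficients and random intercepts. Given $n$ separate observations of each of $p$ nodes, a polynomial-time algorithm recovers any graph of bounded indegree with error probability at most $p^2n^{-1/2+o(1)}$. Every estimator has worst-case error at least of order $\min(1,p^2n^{-1/2})$. The sample complexity is therefore $p^{4+o(1)}$, whatever the depth of the graph and the bound on its indegree.

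## 1 Introduction

Directed acyclic graphical (DAG) models describe how variables depend on one another, and they are normally learned from a table whose rows record all the variables together. Counts are often released in a weaker form, as one histogram per variable, each from a different sample of the population. Such data contain no empirical correlation at all.

Several classes of count DAG models are identifiable from the joint distribution. [2, 3] use overdispersion to identify Poisson and quadratic variance models. Park and Park [1] extend the idea to generalized hypergeometric distributions (GHDs), for which the $r$-th factorial moment is a known multiple of the $r$-th power of the mean. [5, 6, 7] treat conditionally parametric, semiparametric and thinning models, and [4, 8] give finite-sample guarantees for generalized linear links. All of these use joint observations.

Other work weakens the observation scheme. [9, 10] merge data sets on overlapping groups of variables, and [11] studies marginal tables computed from common batches of rows. These schemes retain some observable dependence. Unlinked regression [12, 13, 14] is the closest setting to ours, since the response is never observed with the covariates. There, however, the roles of the variables are given and the covariates are observed jointly. We know of no earlier guarantee for learning a count DAG from independent univariate samples.

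The identity of [1] holds for every order $r$, but its algorithm uses one order, and $r=2$ performs best in its experiments. In this paper we ask what the higher orders contain. We show that the *unconditional* factorial moments, which that algorithm uses only to find the first node, generically determine the entire model.

Our main result is that for log-linear links the necessary and sufficient sample size per node is $p^{4+o(1)}$. One might expect the exponent to grow with the indegree $d$, because each node has about $p^d$ candidate parent sets. One might also expect it to grow with the depth, because the joint distribution of each candidate set must be rebuilt from earlier estimates. Neither happens.

Some of our tools have precedents. Identifying a mixing distribution is a classical problem [19]. [15] reads discrete hidden parents from mixture components, using multivariate marginals, and [16] recovers coefficients from the values of a linear combination of discrete sources. Comparing mixing distributions through interpolating polynomials follows [17], and one-step estimation with sample splitting is standard [18].

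Section 2 defines the models and states the identifiability result. Section 3 presents the algorithm and its guarantees, and Section 4 gives lower bounds. The proofs are in the Appendix.

## 2 GHD DAG Models and Identifiability

### 2.1 Problem set-up and notation

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(j)$ of size $d_j$. The vector $X=(X_j)_{j\in V}$ takes values in $\mathbb N^p$, where $\mathbb N=\{0,1,\dots\}$, and its distribution is $P=\prod_jP(X_j\mid X_{\mathrm{Pa}(j)})$. We write $|x|$ for the sum of the coordinates of $x$, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_i$ for the unit vectors, and $(x)_r=x(x-1)\cdots(x-r+1)$.

An *unpaired sample of size $n$* consists of $n$ draws from the marginal distribution of each $X_j$, all $np$ draws being independent.

### 2.2 Generalized Hypergeometric Distribution (GHD) DAG Models

We index a GHD family by its mean. Its hypergeometric parameters $a_i,b_k\notin\{0,-1,\dots\}$ define

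$$c_0=1,\qquad \frac{c_{r+1}}{c_r}=\frac{\prod_i(1+r/a_i)}{\prod_k(1+r/b_k)},\qquad F(z)=\sum_{r\ge0}\frac{c_rz^r}{r!}.$$

We assume that $F$ converges near $0$ and that every $c_r$ is positive. A number $\theta>0$ is *admissible* if some distribution $Q_\theta$ on $\mathbb N$ has generating function $F(\theta(s-1))$ near $s=1$. Then $Q_\theta$ has factorial moments $c_r\theta^r$, which is the constant moments ratio property [1, Prop. 2.2]. It also has unbounded support and a finite exponential moment. The Poisson, negative binomial and Poisson beta families are included, while the binomial is not.

**Definition 2.1 (Bounded GHD DAG model).** Each node $j$ has a known family $(Q_{j,\theta})$ with constants $c_{jr}$, and
$$X_j\mid X_{\mathrm{Pa}(j)}\sim Q_{j,\theta_j(X_{\mathrm{Pa}(j)})}.$$
The unknown *link* $\theta_j$ is positive, depends on every parent, and is bounded by an admissible value $B_j$.

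Boundedness of the links is also implied by Assumption 3.1 (A2) of [1]. Let $\mu_j$ be the distribution of $\theta_j(X_{\mathrm{Pa}(j)})$. Conditioning on the parents gives

$$\mathbb E\,(X_j)_r=c_{jr}\int u^r\,d\mu_j(u),\qquad r\ge0.\tag{1}$$

Since $\mu_j$ has bounded support, the marginal distribution of $X_j$ determines $\mu_j$.

### 2.3 Identifiability

For intuition, consider three Poisson nodes. Let $X_1,X_2$ be roots with means $\lambda_1\ne\lambda_2$, and let $X_3$ have link $\exp(\alpha-\beta X_k)$, where $\beta>0$ and $k\in\{1,2\}$. The second moments ratio is
$$\mathbb E(X_3)_2/(\mathbb EX_3)^2=\exp\{\lambda_k(1-e^{-\beta})^2\}.$$
It shows that $X_3$ has a parent, but a weak effect can be attributed to either root. All orders together give $\mu_3$, whose rightmost atom has mass $P(X_k=0)=e^{-\lambda_k}$. This mass identifies the parent.

In general, the masses of $\mu_j$ are the probabilities of the level sets of $\theta_j$. We restrict the possible level sets and leave the values of the links free.

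**Assumption 2.2 (Identifiability condition).** A countable collection $\mathcal A$ of subsets of $\mathbb N^p$ is fixed, and every nonempty set $\{x:\theta_j(x_{\mathrm{Pa}(j)})=u\}$ belongs to $\mathcal A$.

The cosets of subgroups of $\mathbb Z^p$, intersected with $\mathbb N^p$, form such a collection. It covers all injective functions of the parents and all injective functions of a linear predictor with arbitrary real coefficients. The decidable sets form a larger one.

**Theorem 2.3 (Identifiability from marginals).** *Fix a bounded GHD DAG model satisfying Assumption 2.2. For $t\in(0,1)^p$, let $P_t$ be the model with links $t_j\theta_j$. For almost every $t$, any bounded GHD DAG model that satisfies Assumption 2.2 and has the same families and univariate marginals as $P_t$ also has the same graph and links.*

The exceptional set is needed because two roots with the same distribution can be interchanged. Some restriction on level sets is needed too. Let $X_1,X_2$ be geometric roots with means above $1$, and let $\theta_3$ be a function of $\mathbf 1(X_1=0)$. Each probability $P(X_2=x)$ is smaller than the sum of the later ones. Kakeya's greedy argument then gives a set $A$ with $P(X_2\in A)=P(X_1=0)$, so $X_2$ could equally be the parent.

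## 3 Algorithm

We now consider the log-linear links used in the simulations of [1]. Since the parents are unbounded, such a link is bounded only if its effects are negative. We therefore write

$$\theta_j=\exp(\alpha_j-\beta_j^\top X_{\mathrm{Pa}(j)}),\qquad \phi_j=(\alpha_j,\beta_j)\in\mathcal B_{d_j},\qquad d_j\le d,\tag{2}$$

where $\mathcal B_m=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]^m$, $\alpha_-<\alpha_+$, $0<\beta_-<\beta_+$ and $d\ge1$. The families come from a fixed finite list. We fix $B>e^{\alpha_+}$ and assume that each family has an admissible value larger than $B$.

*Constants* depend only on this list and on $d,\alpha_\pm,\beta_\pm,B$. The letters $c,C$ denote positive constants that may change between occurrences. The algorithm uses two constants, $w_-$ and $K$, specified in Appendix A.2.

For $0<\gamma\le\min(1,\beta_-)$, call $\beta\in\mathbb R^m$ *$\gamma$-separated* if
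$$|\beta^\top(x-y)|\ge\gamma\quad\text{for all distinct }x,y\in\mathbb N^m\text{ with }|x|\le K.$$
Within $[\beta_-,\beta_+]^m$ this excludes only neighborhoods of finitely many hyperplanes, and it is automatic for $m\le1$.

The *signature* of an ordered tuple $T=(t_1,\dots,t_m)$ of distinct nodes is

$$\sigma(T)=\big(P(X_{t_i}=0,\ |X_T|\le K)\big)_{i\le m}.$$

The algorithm has two steps. Step 1 estimates, from the sample of $X_j$ alone, its number of parents, its parameters and the signature of its parents. Step 2 finds the nodes that have this signature.

For Step 1, put

$$L=\lceil(\log n)^{1/(2d)}\rceil,\qquad R=\lceil(\log n)^{1-1/(4d)}\rceil,\qquad \Lambda_m=\{x\in\mathbb N^m:|x|\le L\}.$$

Let $\mathcal P$ be the span of $u^R,\dots,u^{2R}$. Split the sample of $X_j$ into two halves. In view of (1), each half defines a linear functional $\widehat\mu$ on $\mathcal P$ by

$$\widehat\mu(u^r)=\text{the average of }\ (X_j)_r\,\mathbf 1(X_j\le\log^2n)/c_{jr}.$$

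A trial parameter $\phi'=(\alpha',\beta')$ has atoms $\lambda'_x=\exp(\alpha'-\beta'^\top x)$. We use two operations.

**Pilot fit.** Minimize

$$\max_{R\le r\le2R}\Big|\widehat\mu(u^r)-\sum_{x\in\Lambda_m}w'_x(\lambda'_x)^r\Big|\tag{3}$$

over $0\le m\le d$, over $\phi'$ in a grid of mesh $1/n$ in $\mathcal B_m$ with $\beta'$ being $\gamma/2$-separated, and over weights $w'_x\ge0$ with $w'_x\ge w_-$ for $|x|\le1$.

**Refinement of $\phi'$.** For $|x|\le K$, set

$$g_x(u)=\Big(\frac u{\lambda'_x}\Big)^R\prod_{y\in\Lambda_m\setminus\{x\}}\Big(\frac{u-\lambda'_y}{\lambda'_x-\lambda'_y}\Big)^2,\qquad \widehat w_x=\widehat\mu(g_x).$$

For $|x|\le1$, set $\widehat\lambda_x=\widehat\mu(ug_x)/\widehat w_x$. The new parameters are $\widehat\alpha=\log\widehat\lambda_0$ and $\widehat\beta_i=\log(\widehat\lambda_0/\widehat\lambda_{\mathbf e_i})$.

> **Algorithm 1: Marginal Signature Matching**
>
> **Input:** an unpaired sample of size $n$, and $\gamma$.
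>
> **Step 1.** For each node $j$:
> 1. Compute the pilot fit on the first half, and let $\widehat d_j=m$.
> 2. Refine it on the first half. Refine the result on the second half, obtaining $\widehat\phi_j$ and $(\widehat w_x)$.
> 3. Set $\widehat\sigma_{j,i}=\sum_{|x|\le K,\ x_i=0}\widehat w_x$ for $i\le\widehat d_j$.
>
> **Step 2.** Start with no placed nodes and an empty synthetic table of $n$ rows. Repeat $p$ times:
> 1. Among unplaced nodes $j$ and tuples $T$ of $\widehat d_j$ distinct placed nodes, minimize the score $\|\widehat\sigma_j-\sigma^{\rm syn}(T)\|_\infty$. Here $\sigma^{\rm syn}$ is the empirical signature in the table, and the empty tuple has score $0$.
> 2. Place the minimizing $j$ with parents $T$. Simulate its column from the columns $T$, using $\widehat\phi_j$.
>
> **Output:** the graph $\widehat G$ and the fitted distribution $\widehat P$.

If an operation is undefined, the algorithm reports failure.

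### 3.1 Computational Complexity

After computing the moments, Step 1 solves $O(pn^{d+1})$ linear programs, each with $O(\log n)$ variables and constraints. Step 2 draws $np$ random counts, computes each of $O(p^d)$ signatures once, and compares $O(p^{d+1})$ scores per round. Counting real arithmetic and random draws at unit cost, Step 2 takes time $O(np^d+p^{d+2})$. The total is polynomial for fixed $d$. No skeleton or ordering is supplied.

### 3.2 Statistical Guarantees

**Assumption 3.1.**

- **(A1)** The model has the form (2), and every $\beta_j$ is $\gamma$-separated.
- **(A2)** After the graph, families and coefficients are fixed, the intercepts are drawn independently and uniformly from $[\alpha_-,\alpha_+]$.

Uniform intercepts are also the simulation design of [1]. Some such condition is unavoidable, since equal intercepts can destroy identifiability.

We first treat fixed intercepts. Regard $\mathrm{Pa}(j)$ as an ordered tuple and define the margin

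$$\Delta=\min_j\ \min_{T\ne\mathrm{Pa}(j)}\|\sigma(T)-\sigma(\mathrm{Pa}(j))\|_\infty,$$

where $T$ ranges over tuples of $d_j$ distinct nodes and an empty minimum is $1$. The margin does not depend on how the parents are ordered.

**Theorem 3.2 (Recovery under a margin).** *There is a constant $C_0$, and for each $\epsilon\in(0,1/2)$ a constant $C_\epsilon$, with the following property. Suppose that (A1) holds and*

$$\Delta\ge C_\epsilon\gamma^{-C_0}n^{\epsilon}\big(n^{-1/2}+p/n\big).\tag{4}$$

*Then, with probability at least $1-1/n$,*

$$\widehat G=G\quad\text{and}\quad d_{\rm TV}(\widehat P,P)\le C_\epsilon\gamma^{-C_0}n^\epsilon\sqrt{p/n}.\tag{5}$$

The depth of the graph does not appear. The errors of Step 1 are independent across nodes and nearly centered, while the gradient of any probability with respect to all the parameters has bounded norm. The errors therefore average out in Step 2.

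Under (A2) the margin is typically at least of order $p^{-2}$. There are $O(p^k)$ tuples containing $k$ false parents of a given node, but each must imitate the true signature in $k$ separate directions. This gives our main result.

**Theorem 3.3 (Recovery of the graph).** *Under Assumption 3.1, for each $\epsilon\in(0,1/2)$ and all $n$ and $p$, the probability over the intercepts and the data that (5) fails is at most*

$$C'_\epsilon\,\gamma^{-C_0}\,p^2\,n^{-1/2+\epsilon},$$

*where $C'_\epsilon$ is a constant depending also on $\epsilon$.*

For fixed $\gamma$ and any $\eta>0$, a sample of size $n\ge p^{4+\eta}$ thus recovers the graph and the joint distribution with probability tending to one, uniformly over graphs of indegree at most $d$.

If the coefficients are also independent and uniform on $[\beta_-,\beta_+]$, separation fails with probability at most $Cp\gamma$. Taking $\gamma$ of order $p^{-2}$ shows that polynomially many samples still suffice.

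## 4 Lower Bounds

The exponents of $p$ and $n$ in Theorem 3.3 cannot be improved, even for graphs made of disjoint edges.

**Theorem 4.1 (Optimality).** *Let $p\ge4$. For every estimator based on an unpaired sample of size $n$, even one that is told all the parameter values, there is a model of indegree one satisfying Assumption 3.1 for which*

$$\Pr(\widehat G\ne G)\ge\tfrac14\big(1-e^{-cp^2/\sqrt n}\big).$$

Uniformly consistent recovery therefore requires $n/p^4\to\infty$. Together with Theorem 3.3, this determines the sample complexity as $p^{4+o(1)}$. For comparison, the sample size in [1, Thm. 3.2], which uses joint observations and a given skeleton, is polylogarithmic in $p$.

Without separation, the exponent does grow with the indegree.

**Proposition 4.2 (Separation is needed).** *Let $p>d$ and let all nodes be Poisson. Suppose that nodes $1,\dots,p-1$ are roots and node $p$ has $d$ parents with equal coefficients. Under (A2), every estimator has success probability at most $C\sqrt n/\binom{p-1}{d}$ for some parent set.*

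These results concern exponents. We have not determined whether the factor $n^{o(1)}$ can be removed, and the constants in our analysis are too large to support a claim about practical performance.

## Appendix

If $N\sim Q_\theta$ and $0<s\le1$, generating functions show that $\mathrm{Bin}(N,s)\sim Q_{s\theta}$. In particular, $Q_{s\theta}$ has full support when $s<1$. We can therefore generate the model by drawing independent $N_j\sim Q_{j,B_j}$ and then, in a topological order,

$$X_j\sim\mathrm{Bin}(N_j,s_j),\qquad s_j=\theta_j(X_{\mathrm{Pa}(j)})/B_j.\tag{6}$$

### A.1 Proof for Theorem 2.3

We first show that distinct sets $A,A'\subset\mathbb N^p$ satisfy $P_t(A)\ne P_t(A')$ for almost every $t$.

By (6), $P_t(A\mid N)$ is a polynomial in $t$. If a complex number $s$ is within distance $\eta$ of $[0,1]$, then
$$\sum_x\Big|\binom{N_j}{x}s^x(1-s)^{N_j-x}\Big|\le(1+2\eta)^{N_j}.$$
Summing out the nodes in reverse topological order gives $|P_t(A\mid N)|\le(1+2\eta)^{|N|}$ when every $t_j$ is within $\eta$ of $[0,1]$. This bound is integrable for small $\eta$. Hence $P_t(A)$ is analytic near $[0,1]^p$, and its Taylor coefficients at $0$ are the expectations of those of $P_t(A\mid N)$.

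The probability $P_t(X=z\mid N)$ is $t^z=\prod_jt_j^{z_j}$ times a polynomial with constant term
$$\prod_j\binom{N_j}{z_j}\big(\theta_j(z_{\mathrm{Pa}(j)})/B_j\big)^{z_j}.$$
This term has positive expectation. Choose $z\in A\triangle A'$ with $|z|$ minimal. No other point of $A\triangle A'$ contributes to the coefficient of $t^z$ in $P_t(A)-P_t(A')$. The difference is thus a nonzero analytic function, and its real zeros form a null set.

By countability, for almost every $t$ the members of $\mathcal A\cup\{\emptyset\}$ have pairwise distinct probabilities. Fix such a $t$. Let $P'$ be a competing model with links $\theta'_j$, and regard all links as functions on $\mathbb N^p$.

We prove $\theta'_j=t_j\theta_j$ by induction along a topological order of the competitor. Suppose that it holds on the set $U$ of nodes preceding $j$. These nodes have the same parents and conditional distributions in both models, so $X_U$ has the same distribution in both. The function $\theta'_j$ depends only on $X_U$. Together with (1), this gives, for every $u$,
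$$P_t(\theta'_j=u)=P'(\theta'_j=u)=P_t(t_j\theta_j=u).$$
The two level sets have equal probability under $P_t$, so they coincide. This completes the induction. The links determine the graph. ∎

### A.2 Two lemmas on the log-linear model

From now on we use (6) with $B_j=B$. Each $N_j$ then has full support. Fix $\alpha^*\in(\alpha_+,\log B)$, and write $P_\phi$ for the model on a given graph with parameters $\phi=(\phi_j)_{j\in V}$.

**Lemma A.1.** *Consider a graph of indegree at most $d$, with any number of nodes.*

*(i) On the convex set where all $\alpha_j<\alpha^*$ and all coefficients are positive, every event $A$ satisfies*
$$\|\nabla P_\phi(A)\|\le C\sqrt{P_\phi(A)},\qquad \|\nabla^2P_\phi(A)\|\le C.$$

*(ii) There is a constant $w_->0$ such that, under (2), $P(X_S=x)\ge w_-$ for every tuple $S$ of at most $d$ distinct nodes and every $|x|\le1$.*

*(iii) Under (2), $\partial P(X_k=0)/\partial\alpha_k\le-w_-$.*

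*Proof.* (i) Take a direction $v=(v_j)$ and put $\ell_j=v_j^\top(1,-X_{\mathrm{Pa}(j)})$. Given $N$, the first two directional derivatives of the log-likelihood of $X$ are

$$D_1=\sum_j\frac{X_j-N_js_j}{1-s_j}\,\ell_j,\qquad D_2=-\sum_j\frac{(N_j-X_j)s_j}{(1-s_j)^2}\,\ell_j^2.$$

We have $1-s_j\ge c$ and $|\ell_j|\le\|v_j\|(1+|N_{\mathrm{Pa}(j)}|)$. Both derivatives are therefore bounded by polynomials in $N$, which justifies differentiating under the expectation.

Given $N$, the terms of $D_1$ are martingale differences in a topological order. Hence $\mathbb ED_1^2\le C\sum_j\|v_j\|^2$. A termwise bound gives $\mathbb E|D_2|\le C\|v\|^2$. The first two directional derivatives of $P_\phi(A)$ are $\mathbb E[\mathbf 1_AD_1]$ and $\mathbb E[\mathbf 1_A(D_1^2+D_2)]$. Both claims follow, the first by Cauchy–Schwarz.

(ii) For $x=0$, it suffices that $N_S=0$. Suppose that $x$ equals one at node $k$. It suffices that $N_k=1$, that $N$ vanishes on the other nodes of $S\cup\mathrm{Pa}(k)$, and that the single trial at $k$ succeeds. This prescribes at most $2d$ coordinates of $N$, and the trial then has success probability at least $e^{\alpha_-}/B$.

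(iii) Differentiating $\mathbb E(1-s_k)^{N_k}$ gives $-P(X_k=1)$. Now use (ii). ∎

**Lemma A.2.** *If the constant $K$ is large enough, then (2) and (A2) imply $\Pr(\Delta\le z)\le Cp^2z$ for all $z>0$.*

*Proof.* Fix distinct tuples $S=(v_1,\dots,v_m)$ and $T=(t_1,\dots,t_m)$ with $m\le d$. Let $k$ be the number of entries of $T$ outside $S$. We claim that

$$\Pr\big(\|\sigma(T)-\sigma(S)\|_\infty\le z\big)\le Cz^{\max(k,1)}.\tag{7}$$

Let $W=S\cup T$ and condition on the intercepts outside $W$. On $[\alpha_-,\alpha_+]^W$, define $\Phi(\alpha)=(P(X_l=0))_{l\in W}$. In a topological order its Jacobian is triangular. By Lemma A.1, the entries are bounded and the diagonal entries are at most $-w_-$. The same holds for the average of the Jacobian along any segment. Since $|W|\le2d$,
$$\|\Phi(\alpha)-\Phi(\alpha')\|\ge c_1\|\alpha-\alpha'\|,$$
with a constant $c_1$ that does not depend on $K$.

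If $k\ge1$, let $J=\{i:t_i\notin S\}$. If $k=0$, let $J$ consist of one index with $t_i\ne v_i$. In both cases $\{t_i:i\in J\}$ and $\{v_i:i\in J\}$ are disjoint. Define $\Psi$ from $\Phi$ by replacing coordinate $t_i$ with $\sigma_i(T)-\sigma_i(S)$ for each $i\in J$. Then
$$\Psi=(I-M)\Phi+E,\qquad M=\sum_{i\in J}\mathbf e_{t_i}\mathbf e_{v_i}^\top,$$
where the only nonzero coordinates of $E$ are
$$E_{t_i}=P(X_{v_i}=0,\ |X_S|>K)-P(X_{t_i}=0,\ |X_T|>K),\qquad i\in J.$$

Disjointness gives $M^2=0$, so $\|(I-M)^{-1}\|=\|I+M\|\le2$. By Markov's inequality, both probabilities in $E_{t_i}$ are at most $dB/K$. Lemma A.1(i) then shows that $E$ has Lipschitz constant at most $C_1K^{-1/2}$, with $C_1$ independent of $K$. We fix $K$ so that

$$C_1K^{-1/2}\le c_1/4\qquad\text{and}\qquad K\ge(\alpha_+-\alpha_-+\beta_++\log2)/\beta_-.\tag{8}$$

The second condition is used in Appendix A.3. By the first, $\Psi$ is injective and its inverse has Lipschitz constant at most $4/c_1$. On the event in (7), $\Psi$ lies in a box of volume $(2z)^{|J|}$. The preimage of that box has volume at most $Cz^{|J|}$, which proves (7).

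For each $S=\mathrm{Pa}(j)$, at most $Cp^k$ tuples have $k$ entries outside $S$. If $z\le1/p$, a union bound gives
$$\Pr(\Delta\le z)\le Cp\Big(z+\sum_{k=1}^d(pz)^k\Big)\le Cp^2z.$$
For $z>1/p$ the claim is trivial. ∎

### A.3 Proof for Theorem 3.2

Write $\widetilde O(z)$ for a quantity of absolute value at most $\gamma^{-C}e^{CR\log\log n}z$. Note that $e^{CR\log\log n}=n^{o(1)}$.

Since $\Delta\le1$, condition (4) forces $p\le n$ and $\gamma^{-1}\le n^{1/(2C_0)}$. It also makes $n$ as large as we wish when $C_\epsilon$ is large. By choosing $C_0$ and then $C_\epsilon$ large, we may assume that $1/\gamma$ and each of the finitely many factors hidden in $\widetilde O$ below are at most $n^{1/20}$. We may also assume that
$$K\le L,\qquad 2|\Lambda_d|\le R,\qquad \beta_-LR\ge\log n.$$

#### A.3.1 Preliminary bounds

Fix a node and drop its index. Its mixing distribution is $\mu=\sum_xw_x\delta_{\lambda_x}$, where $\lambda_x=e^{\alpha-\beta^\top x}$ and $w_x=P(X_{\mathrm{Pa}}=x)$. We write $\mu(h)=\int h\,d\mu$.

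Call $h\in\mathcal P$ *moderate* if the sum of the absolute values of its coefficients is $\widetilde O(1)$. For such $h$,

$$\sup_{[0,B]}\big(|h|+|h'|+|h''|\big)=\widetilde O(1),\qquad \sup_{|y|>L}|h(\lambda_y)|=\widetilde O(1/n).\tag{9}$$

The second bound holds because $\lambda_y^r\le\max(1,B)^{2R}e^{-\beta_-LR}$ for $R\le r\le2R$.

Let $\bar\mu=\mathbb E\widehat\mu$. The ratio $c_{r+1}/c_r$ is a rational function of $r$ that is positive on $\mathbb N$, so $1/c_r\le(Cr)^{Cr}=\widetilde O(1)$ for $R\le r\le2R$. The summands defining $\widehat\mu(u^r)$ are therefore $\widetilde O(1)$. The exponential moment of $N_j$ gives
$$\mathbb EN_j^{2r}\le(Cr)^{2r},\qquad \Pr(N_j>\log^2n)\le Ce^{-c\log^2n}.$$
Apply Cauchy–Schwarz to the truncated part and Hoeffding's inequality to each monomial. Outside an event of probability $CpRe^{-c\log^2n}$, we obtain

$$(\bar\mu-\mu)(h)=\widetilde O(1/n),\qquad(\widehat\mu-\bar\mu)(h)=\widetilde O(n^{-1/2})\tag{10}$$

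for all nodes, both halves and all moderate $h$, including those that depend on the data.

We also need three facts about parameters $\phi,\phi'$ in a small fixed neighborhood of $\mathcal B_m$.

**(a)** We have $|\lambda_y-\lambda'_y|\le C\|\phi-\phi'\|$ for all $y$, because $(1+|y|)e^{-\beta_-|y|/2}$ is bounded.

**(b)** If $\beta$ is $\gamma$-separated and $\|\beta'-\beta\|\le c\gamma$, then $\beta'$ is $\gamma/2$-separated. Indeed, only bounded $y$ can violate the condition.

**(c)** If $\beta'$ is $\gamma/2$-separated and $|x|\le K$, then
$$\prod_{y\in\Lambda_m\setminus\{x\}}|\lambda'_x-\lambda'_y|^{-1}=\widetilde O(1).$$
Indeed, $\lambda'_x\ge c$ and there are at most $R$ differences. Each is at least $c\gamma$, and all but a bounded number are at least $\lambda'_x/2$.

#### A.3.2 The pilot fit

**Proposition A.3.** *If (10) holds for the first half, the pilot fit has $m=d_j$. After a reordering of the true parents, it satisfies $\|\phi'-\phi\|=\widetilde O(n^{-1/4})$.*

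*Proof.* Round $\phi$ to the grid and use the true weights on $\Lambda_{d_j}$. This candidate is feasible by (b) and Lemma A.1(ii). By (a), (9) and (10), its objective (3) is $\widetilde O(n^{-1/2})$. Hence the minimizer $\mu'=\sum_{y\in\Lambda_m}w'_y\delta_{\lambda'_y}$ satisfies $(\mu'-\mu)(h)=\widetilde O(n^{-1/2})$ for moderate $h$.

Take $h(u)=u^R\prod_{y\in\Lambda_m}(u-\lambda'_y)^2$. It is moderate and nonnegative on $[0,\infty)$, and $\mu'(h)=0$. For $|x|\le1$ we have $w_x\ge w_-$ and $\lambda_x\ge c$. Since $w_xh(\lambda_x)\le\mu(h)$,

$$\prod_{y\in\Lambda_m}|\lambda_x-\lambda'_y|=\widetilde O(n^{-1/4}).\tag{11}$$

Let $y^*$ give the smallest factor. Then $\lambda'_{y^*}\ge\lambda_x/2$, since otherwise the product would be at least $c^R$, contradicting (11). By (8), $|y^*|\le K$. The triangle inequality gives $|\lambda_x-\lambda'_y|\ge|\lambda'_{y^*}-\lambda'_y|/2$ for every other $y$. Now (c) and (11) yield
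$$|\log\lambda_x-\log\lambda'_{y^*}|=\widetilde O(n^{-1/4}).$$

The argument also applies with the two measures interchanged. In that case we use $h(u)=u^R\prod_{x\in\Lambda_{d_j}}(u-\lambda_x)^2$, for which $\mu(h)=\widetilde O(1/n)$ by (9), and the constraint $w'_y\ge w_-$ for $|y|\le1$.

The rightmost atoms are $e^\alpha$ and $e^{\alpha'}$. Applying the two conclusions to them gives $|\alpha-\alpha'|=\widetilde O(n^{-1/4})$. Applying them at the unit vectors gives nonnegative integer matrices $A,A'$, with row sums at most $K$, such that
$$\beta=A\beta'+\widetilde O(n^{-1/4}),\qquad\beta'=A'\beta+\widetilde O(n^{-1/4}).$$

Thus $\|(AA'-I)\beta\|_\infty<\gamma/2$. Separation, applied to $\mathbf e_i$ and the $i$-th row of $AA'$, forces $AA'=I$. Likewise $A'A=I$. Comparing ranks gives $m=d_j$, also when one of these numbers is zero. A nonnegative integer matrix with a nonnegative integer inverse is a permutation matrix. ∎

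#### A.3.3 The refinement

**Proposition A.4.** *Suppose that $\|\phi'-\phi\|\le\delta$, where $n^{-1/2}\le\delta=\widetilde O(n^{-1/4})$. Then the polynomials $h_x=(u-\lambda_x)g_x/(\lambda_xw_x)$, $|x|\le1$, are moderate. If (10) holds for the half used in the refinement, then*

$$\widehat w_x=w_x+\widetilde O(\delta)\quad(|x|\le K),\qquad \log\frac{\widehat\lambda_x}{\lambda_x}=(\widehat\mu-\bar\mu)(h_x)+\widetilde O(\delta^2)\quad(|x|\le1).$$

*Proof.* By (b) and (c), $g_x$ and $ug_x$ are moderate. So is $h_x$, since $\lambda_xw_x\ge c$ for $|x|\le1$.

The polynomial $g_x$ equals $1$ at $\lambda'_x$ and has a double zero at every other $\lambda'_y$ with $y\in\Lambda_m$. Taylor's formula, (a) and (9) give
$$g_x(\lambda_x)=1+\widetilde O(\delta),\qquad \sup_{y\ne x}|g_x(\lambda_y)|=\widetilde O(\delta^2).$$
The supremum includes $|y|>L$ because $1/n\le\delta^2$. Hence $\mu(g_x)=w_x+\widetilde O(\delta)$, and (10) gives the first formula.

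Since $h_x(\lambda_x)=0$, we also have $\mu(h_x)=\widetilde O(\delta^2)$. Therefore
$$\frac{\widehat\lambda_x}{\lambda_x}-1=\frac{w_x}{\widehat w_x}\,\widehat\mu(h_x)=\big(1+\widetilde O(\delta)\big)\big((\widehat\mu-\bar\mu)(h_x)+\widetilde O(\delta^2)\big).$$
By (10), $(\widehat\mu-\bar\mu)(h_x)=\widetilde O(\delta)$. Taking logarithms gives the second formula. ∎

#### A.3.4 Completion of the proof

Condition on first halves that satisfy (10), and order each parent tuple as in Proposition A.3. By Proposition A.4, the first refinement has error $\widetilde O(n^{-1/2})$. Apply that proposition again with $\delta=\widetilde O(n^{-1/2})$. When the second halves satisfy (10), it gives

$$\widehat\sigma_j=\sigma(\mathrm{Pa}(j))+\widetilde O(n^{-1/2}),\qquad\widehat\phi_j=\phi_j+\xi_j+\widetilde O(1/n),\qquad \xi_j=\widetilde O(n^{-1/2}).\tag{12}$$

Here $\xi_j$ has coordinates $(\widehat\mu-\bar\mu)(h_0)$ and $(\widehat\mu-\bar\mu)(h_0-h_{\mathbf e_i})$, computed on the second half. These polynomials depend on the data only through the first half. Conditionally on the first halves, the $\xi_j$ are therefore independent, and each is an average of at least $\lfloor n/2\rfloor$ independent centered vectors of norm $\widetilde O(1)$.

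Let $P_{\widehat\phi}$ be the model with the true graph and the estimated parameters. By (12), $\|\widehat\phi-\phi\|=\widetilde O(\sqrt{p/n})$. Lemma A.1(i) gives

$$d_{\rm TV}(P_{\widehat\phi},P)=\widetilde O(\sqrt{p/n}),\tag{13}$$

and, for every event $A$,
$$P_{\widehat\phi}(A)-P(A)=\sum_j\nabla_{\phi_j}P_\phi(A)^\top\xi_j+\widetilde O(p/n).$$

Expand the sum over individual observations. Its terms are independent and centered, and their squared bounds add up to $\widetilde O(\|\nabla P_\phi(A)\|^2/n)=\widetilde O(1/n)$. By Hoeffding's inequality, the sum is $\widetilde O(n^{-1/2})$ except with probability $2e^{-c\log^2n}$. We apply this to the at most $Cp^d$ events that define signatures.

To analyze Step 2, attach an independent uniform variable to every cell of the synthetic table, and generate each entry by inverting its conditional distribution function. With the true graph and the parameters $\widehat\phi$, these variables produce a reference table of $n$ independent draws from $P_{\widehat\phi}$. By Hoeffding's inequality, all its empirical signatures are within $n^{-1/2}\log n$ of those of $P_{\widehat\phi}$, except with probability $Cp^de^{-c\log^2n}$. Since $p\le n$, all the exceptional events together have probability at most $1/n$.

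As long as every placement has been correct, the algorithm's columns agree with the reference table. The score of each available pair $(j,T)$ then differs from $\|\sigma(\mathrm{Pa}(j))-\sigma(T)\|_\infty$ by at most
$$\tau=\widetilde O(n^{-1/2}+p/n).$$
For large $C_0$ and $C_\epsilon$, condition (4) gives $2\tau<\Delta$.

Some unplaced node has all its parents placed, and the corresponding correct pair has score at most $\tau$. Every incorrect pair has score at least $\Delta-\tau>\tau$. The next placement is thus correct. By induction, $\widehat G=G$ and $\widehat P=P_{\widehat\phi}$, and (13) gives (5). ∎

### A.4 Proof for Theorem 3.3

The bound is trivial if $n<p^4$. Otherwise $p/n\le n^{-1/2}$, and Lemma A.2 shows that (4) fails with probability at most $CC_\epsilon\gamma^{-C_0}p^2n^{-1/2+\epsilon}$. For intercepts satisfying (4), Theorem 3.2 bounds the failure probability by $1/n$. Adding the two bounds proves the theorem. ∎

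### A.5 Proof for Theorem 4.1

Give all nodes the same family. Consider a leaf whose only parent is a root with intercept $a$. With the leaf's own parameters fixed, let $H_a$ be the distribution of $n$ independent observations of the leaf. Lemma A.1(i), applied to $n$ disjoint copies of this edge, gives

$$d_{\rm TV}(H_a,H_{a'})\le C\sqrt n\,|a-a'|.\tag{14}$$

Take $q=\lfloor p/2\rfloor$ roots and $q$ leaves, with any remaining node isolated. Join the roots to the leaves by a uniformly random perfect matching, with every coefficient equal to $\beta_-$. All these models satisfy (A1).

Condition on the intercepts, and let $k,l$ be the two roots whose intercepts are closest. Pair each matching with the one that exchanges the children of $k$ and $l$. The two data distributions differ only in the samples of these two leaves. If $|\alpha_k-\alpha_l|\le z:=c/\sqrt n$ with $c$ small, then (14) bounds their total variation distance by $1/2$. By Le Cam's two-point inequality, the average error over the pair is at least $1/4$.

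The smallest gap between $q$ independent uniform points in an interval of length $\ell=\alpha_+-\alpha_-$ exceeds $z$ with probability
$$\big(1-(q-1)z/\ell\big)_+^q\le e^{-q(q-1)z/\ell}.$$
The error averaged over matchings and intercepts is therefore at least $\frac14(1-e^{-cp^2/\sqrt n})$. Some fixed matching attains at least this average. ∎

### A.6 Proof for Proposition 4.2

Condition on the intercepts. The sum of the parents in a set $S$ is Poisson with log-mean $a(S)=\log\sum_{k\in S}e^{\alpha_k}$. The sample of node $p$ therefore has distribution $H_{a(S)}$, and the other samples do not depend on $S$. Every positive mean is admissible for the Poisson family, so (14) holds on the range of $a(S)$ after enlarging $B$ and $\alpha^*$.

List the $M=\binom{p-1}d$ values of $a(S)$ as $a_1\le\dots\le a_M$. They lie in an interval of length $\alpha_+-\alpha_-$. For a uniformly chosen parent set, any estimator succeeds with probability at most

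$$\frac1M\sum_\omega\max_iH_{a_i}(\omega)\le\frac1M\Big(1+\sum_{i<M}d_{\rm TV}(H_{a_i},H_{a_{i+1}})\Big)\le\frac{C\sqrt n}M,$$

where $\omega$ ranges over the possible samples of node $p$. Average over the intercepts and choose a parent set whose success probability is at most the average. ∎
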